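\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Truncated Hua-Pickrell matrices without Jacobians]{Eigenvalues of truncated Hua-Pickrell matrices: a proof without Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n,m\geq1$ and $\Re\delta>-1/2$. Lin, Qiu and Wang proved that the eigenvalues of the $n\times n$ corner of a Hua-Pickrell matrix in $\U(n+m)$ with parameter $\delta$ form a determinantal point process on the unit disc. They also proved that, for fixed $m$ and $\delta$, this process converges as $n\to\infty$ to a weighted Bergman process which does not depend on $\delta$.

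We give a short proof of both statements. The eigenvalue law in the Haar case is not assumed: we read it off from the orthogonality relations of the unitary group and the Stone-Weierstrass theorem. A Schur complement, as in the work of Neretin, then gives every $\delta$. No change of variables on a space of matrices is needed.
\end{abstract}

\maketitle

\section{Introduction}

Several classical non-Hermitian random matrices have eigenvalues that form a determinantal point process; see \cite{BF,HKPV}. The usual way to see this is to bring the matrix to triangular form, compute a Jacobian, and integrate out everything except the diagonal. We show that for corners of Haar and Hua-Pickrell unitary matrices all three steps can be avoided.

Throughout, $n,m$ are positive integers, $N=n+m$, and $\sigma$ is the Lebesgue measure on the unit disc $\D$. We write a matrix $U\in\U(N)$ in blocks,
\begin{equation}\label{blocks}
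U=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A=[U_{i,j}]_{1\leq i,j\leq n},
\end{equation}
and we put $\Delta(z)=\prod_{i<j}(z_i-z_j)$.

\subsection{Truncations of Haar unitary matrices}
Let $\mathscr{X}^{[m]}$ denote the determinantal point process on $\D$ whose kernel and reference measure are
\[
K^{[m]}(z,w)=\frac{1}{(1-z\overline w)^{m+1}},\qquad d\mu^{[m]}(z)=\frac{m}{\pi}(1-|z|^2)^{m-1}d\sigma(z).
\]
It is the zero set of a Gaussian power series when $m=1$, by Peres and Vir\'ag \cite{PV}, and of the determinant of an $m\times m$ Gaussian power series in general, by Krishnapur \cite{Kr}. The latter result rests on a formula of \.Zyczkowski and Sommers \cite{ZS}: if $U$ is Haar distributed, the eigenvalues of $A$ have joint law proportional to $|\Delta(z)|^2\prod_j d\mu^{[m]}(z_j)$.

The derivations of this formula in \cite{ZS,BF,HKPV} use the Jacobian of the triangular decomposition together with the constraint $U^*U=I$. Forrester and Krishnapur \cite{FK} found a simpler one for $m\geq n$, which starts from the density of $A$ and uses the same Jacobian. For $m=1$, Killip and Kozhan \cite{KK} change variables from the Verblunsky coefficients instead.

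\subsection{Hua-Pickrell measure on the unitary group}
Fix $\delta\in\C$ with $\Re\delta>-1/2$. All logarithms and powers are principal. If $X$ is a square matrix with $\|X\|\leq1$ whose eigenvalues $x_j$ are different from $1$, we set
\begin{equation}\label{weight}
L(X)=\sum_j\log(1-x_j),\qquad h(X)=\big|e^{\delta L(X)}\big|^2=\prod_j\big|(1-x_j)^{\delta}\big|^2 .
\end{equation}
Thus $h(X)$ is the quantity usually written $|\det(I-X)^\delta|^2$. On $\U(N)$ it is defined almost everywhere and is integrable for the Haar measure. The \emph{Hua-Pickrell measure} $\mu^{(\delta)}_{\U(N)}$ is the probability measure whose density with respect to the Haar measure is proportional to $h$; see \cite{BNR,Ne}.

Its truncations were studied by Lin, Qiu and Wang \cite{LQW}. Their proof puts new coordinates on $\mathrm{GL}(N,\C)$, transforms the volume form in four stages, restricts it to $\U(N)$, and expresses $h$ in the resulting coordinates. Rank-one truncations of the circular Jacobi $\beta$-ensembles were later treated by Li and Valk\'o \cite{LV}.

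\subsection{Main results}
Let $P_0^{(m,\delta)},P_1^{(m,\delta)},\dots$ be the orthonormal polynomials, with $\deg P_k^{(m,\delta)}=k$, of the finite measure
\[
d\mu^{(m,\delta)}(z)=\big|(1-z)^\delta\big|^2(1-|z|^2)^{m-1}d\sigma(z)
\]
on $\D$. The following two theorems are the results of \cite{LQW}.

\begin{theorem}\label{thm1}
Let $n,m\geq1$ and $\Re\delta>-1/2$, and let $U$ have law $\mu^{(\delta)}_{\U(n+m)}$. The eigenvalues of $A$, listed in uniformly random order, have joint law on $\D^n$ proportional to
\begin{equation}\label{law}
|\Delta(z)|^2\prod_{j=1}^n d\mu^{(m,\delta)}(z_j).
\end{equation}
Hence they form a determinantal point process $\mathscr{X}_n^{(m,\delta)}$ with reference measure $\mu^{(m,\delta)}$ and kernel
\[
K_n^{(m,\delta)}(z,w)=\sum_{k=0}^{n-1}P_k^{(m,\delta)}(z)\overline{P_k^{(m,\delta)}(w)}.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Fix $m\geq1$ and $\Re\delta>-1/2$. As $n\to\infty$, the process $\mathscr{X}_n^{(m,\delta)}$ converges in distribution to $\mathscr{X}^{[m]}$, for the vague topology on configurations in $\D$.\footnote{In the statement in \cite{LQW}, the factor $(1-|z|)^{m-1}$ is a misprint for $(1-|z|^2)^{m-1}$.}
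\end{theorem}

Our proof of Theorem~\ref{thm1} begins with the observation that the law of the spectrum of $A$ is determined by the moments $\E[p(A)\overline{q(A)}]$, where $p,q$ are symmetric polynomials in the eigenvalues. If $p$ and $q$ are Schur polynomials, then $p(A)$ and $q(A)$ are matrix coefficients of irreducible representations of $\U(N)$. In the Haar case the moments are therefore given by the orthogonality relations, and this proves the \.Zyczkowski-Sommers formula for all $n,m$ at once. For general $\delta$, the weight factors as $h(U)=h(A)h(W)$, where $W$ is independent of $A$ under the Haar measure. The only substantial input is the textbook character theory of $\U(N)$, which we state in Subsection~\ref{schur}.

The ingredients have the following origins. The moment formula \eqref{moments} is known, and has been used to average characteristic polynomials; see \cite[(2.7)]{FR} and \cite[(2.20)]{SS}. For Gaussian matrices, the correspondence between Schur polynomials and Slater determinants is familiar in physics \cite{CJR}, and the computation behind \eqref{gas} is standard for normal matrix models \cite{OS}. The matrix $W$, its invariance and the factorization of $\det(I-U)$ are due to Neretin \cite[Section~1]{Ne}; the last step in \cite{LQW} is a version of the same idea in coordinates. What we add is the use of \eqref{moments} to \emph{derive} the eigenvalue law, which we have not found in the literature. Combining \cite{Ne} with \cite{ZS} would also give Theorem~\ref{thm1}, but would leave the Jacobian computation inside the quoted formula. For Theorem~\ref{thm2} we follow the idea of \cite{LQW}, with one approximation serving for all $\delta$, and we include the passage from kernels to processes.

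\section{Preliminaries}

\subsection{Determinantal point processes}
A simple point process on $\D$ is \emph{determinantal} with kernel $K$ and reference measure $\mu$ if, for each $k\geq1$, its $k$-th factorial moment measure is
\[
\det[K(z_i,z_j)]_{i,j\leq k}\,d\mu(z_1)\cdots d\mu(z_k).
\]
These measures are unchanged if the pair $(K,|g|^2\mu)$ is replaced by $(g(z)K(z,w)\overline{g(w)},\mu)$. For a continuous, compactly supported $f\geq0$ and $u=1-e^{-f}$, expanding the product $\prod(1-u(z))$ over the points of the process gives the Laplace functional
\begin{equation}\label{laplace}
\E\,e^{-\sum_z f(z)}=\sum_{k\geq0}\frac{(-1)^k}{k!}\int_{\D^k}\det[K(z_i,z_j)]_{i,j\leq k}\prod_{i=1}^k u(z_i)\,d\mu(z_i),
\end{equation}
provided the series converges absolutely. Convergence of the Laplace functionals, for all such $f$, to those of a point process implies convergence in distribution to that process \cite[Theorem~16.16]{Ka}.

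\subsection{Orthonormal polynomials}\label{ope}
Let $\mu$ be a nonzero finite measure on $\D$ having a density, let $P_k$ be its orthonormal polynomials, and put $K_n(z,w)=\sum_{k<n}P_k(z)\overline{P_k(w)}$. Then $\det[K_n(z_i,z_j)]_{i,j\leq n}$ is a positive multiple of $|\Delta(z)|^2$, and orthonormality gives
\[
\int\det[K_n(z_i,z_j)]_{i,j\leq k+1}\,d\mu(z_{k+1})=(n-k)\det[K_n(z_i,z_j)]_{i,j\leq k}.
\]
Consequently, $n$ points with joint law proportional to $|\Delta(z)|^2\prod_jd\mu(z_j)$ form a determinantal point process with kernel $K_n$ and reference measure $\mu$; see \cite[Chapter~4]{HKPV}.

\subsection{The weighted Bergman kernel}
Let $\mathcal{H}$ be the Hilbert space of holomorphic functions in $L^2(\D,\mu^{[m]})$. The monomials form an orthogonal basis of $\mathcal H$, with squared norms
\begin{equation}\label{norms}
c_k=\int_\D|z|^{2k}d\mu^{[m]}(z)=m\int_0^1t^k(1-t)^{m-1}dt=\binom{k+m}{m}^{-1}.
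\end{equation}
The reproducing kernel of $\mathcal H$ is thus $\sum_k(z\overline w)^k/c_k=K^{[m]}(z,w)$. By Parseval's identity, every orthonormal basis $(\varphi_k)$ of $\mathcal H$ satisfies
\begin{equation}\label{parseval}
K^{[m]}(z,w)=\sum_{k\geq0}\varphi_k(z)\overline{\varphi_k(w)},\qquad z,w\in\D.
\end{equation}

\subsection{Schur polynomials}\label{schur}
For a partition $\lambda=(\lambda_1\geq\dots\geq\lambda_d\geq0)$, the Schur polynomial in $d$ variables is
\[
s_\lambda(z)=\det\big[z_j^{\lambda_i+d-i}\big]_{i,j\leq d}\big/\Delta(z).
\]
For a symmetric function $f$ and a matrix $X$, we write $f(X)$ for the value of $f$ at the eigenvalues of $X$. We use the following classical facts; see \cite[Section~I.3]{Mac} for the first, and \cite[Theorem~6.3]{FH} and \cite{Bu} for the second.

\begin{fact}\label{fact1}
The $s_\lambda$ form a basis of the symmetric polynomials in $d$ variables. The value $s_\lambda(z)$ is unchanged when zeros are appended to both $\lambda$ and $z$. Moreover,
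\begin{equation}\label{dim}
s_\lambda(I_d)=\prod_{1\leq i<j\leq d}\frac{\lambda_i-\lambda_j+j-i}{j-i}.
\end{equation}
\end{fact}

\begin{fact}\label{fact2}
For each partition $\lambda$ with at most $N$ parts there is a polynomial map $\rho_\lambda$, from all complex $N\times N$ matrices to the operators on a finite-dimensional Hilbert space $\mathcal V_\lambda$, such that
\[
\rho_\lambda(XY)=\rho_\lambda(X)\rho_\lambda(Y),\qquad\rho_\lambda(X^*)=\rho_\lambda(X)^*,\qquad\tr\rho_\lambda(X)=s_\lambda(X).
\]
On $\U(N)$, the $\rho_\lambda$ are pairwise inequivalent irreducible unitary representations.
\end{fact}

Concretely, $\rho_\lambda(X)$ is the restriction of a tensor power of $X$ to the image of a Young symmetrizer. Since $\dim\mathcal V_\lambda=s_\lambda(I_N)$, Schur's orthogonality relations for compact groups take the following form. If $U$ is Haar distributed on $\U(N)$ and $S,T$ are operators on $\mathcal V_\lambda,\mathcal V_\kappa$ respectively, then
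\begin{equation}\label{orth}
\E\Big[\tr\big(S\rho_\lambda(U)\big)\,\overline{\tr\big(T\rho_\kappa(U)\big)}\Big]=
\begin{cases}\tr(SS_0^*)/s_\lambda(I_N)\ \text{ with }S_0=T,&\lambda=\kappa,\\ 0,&\lambda\neq\kappa.\end{cases}
\end{equation}

\section{Proof of Theorem~\ref{thm1}}

In this section $U$ is Haar distributed on $\U(N)$, and $\E$ is the corresponding expectation. We first prove the \.Zyczkowski-Sommers formula.

\begin{lemma}\label{haar}
The eigenvalues of $A$, in uniformly random order, are distributed according to the probability measure $\nu$ on $\D^n$ proportional to $|\Delta(z)|^2\prod_jd\mu^{[m]}(z_j)$.
\end{lemma}

\begin{proof}
Let $\lambda,\kappa$ be partitions with at most $n$ parts, and put $\ell_i=\lambda_i+n-i$ for $1\leq i\leq n$.

\textbf{Step I: the moments of $A$.}
Let $\Pi=\operatorname{diag}(I_n,0)$. The eigenvalues of $\Pi U$ are those of $A$ together with $m$ zeros, so
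\[
s_\lambda(A)=s_\lambda(\Pi U)=\tr\big(\rho_\lambda(\Pi)\rho_\lambda(U)\big).
\]
Also $\tr(\rho_\lambda(\Pi)\rho_\lambda(\Pi)^*)=s_\lambda(\Pi)=s_\lambda(I_n)$. Hence \eqref{orth} gives
\begin{equation}\label{moments}
\E\big[s_\lambda(A)\overline{s_\kappa(A)}\big]=\mathbf 1_{\lambda=\kappa}\,\frac{s_\lambda(I_n)}{s_\lambda(I_N)}=\mathbf 1_{\lambda=\kappa}\prod_{i=1}^n\frac{c_{\ell_i}}{c_{n-i}}.
\end{equation}
For the second equality, take $d=N$ in \eqref{dim}. The pairs with $j\leq n$ contribute $s_\lambda(I_n)$, and those with $i>n$ contribute $1$. For each $i\leq n$, the pairs with $j>n$ contribute $\prod_{r=1}^m\frac{\ell_i+r}{n-i+r}$, which is $c_{n-i}/c_{\ell_i}$ by \eqref{norms}.

\textbf{Step II: the moments of $\nu$.}
The polynomial $\Delta s_\lambda=\det[z_j^{\ell_i}]$ is a signed sum of $n!$ distinct monomials, and different partitions have no monomial in common. Distinct monomials are orthogonal for the product measure $(\mu^{[m]})^{\otimes n}$. Therefore
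\begin{equation}\label{gas}
\int_{\D^n}s_\lambda(z)\overline{s_\kappa(z)}\,|\Delta(z)|^2\prod_{j=1}^nd\mu^{[m]}(z_j)=\mathbf 1_{\lambda=\kappa}\;n!\prod_{i=1}^nc_{\ell_i}.
\end{equation}
Dividing by the case $\lambda=\kappa=0$, we see that $\int s_\lambda\overline{s_\kappa}\,d\nu$ equals the right side of \eqref{moments}.

\textbf{Step III: the moments determine the law.}
Since $\|A\|\leq1$, the spectrum of $A$ is a random point of the compact metrizable space $Y=\overline{\D}^{\,n}/\mathfrak S_n$ of unordered $n$-tuples. By Fact~\ref{fact1}, the functions $s_\lambda\overline{s_\kappa}$ have the same linear span as all the products $p\overline q$ with $p,q$ symmetric polynomials. This span is an algebra which contains the constants and is closed under conjugation. It separates the points of $Y$, because the coefficients of a monic polynomial determine its roots. By the Stone-Weierstrass theorem it is dense in $C(Y)$. Steps I and II now show that the law of the spectrum is the image of $\nu$ in $Y$. As $\nu$ is symmetric, the lemma follows.
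\end{proof}

In particular, $I-A$ is almost surely invertible, and we may define the $m\times m$ matrix
\[
W=D+C(I-A)^{-1}B.
\]
The next lemma is essentially Neretin's \cite{Ne}. We prove it in full, keeping track of the branch of the logarithm, which matters when $\delta$ is not real.

\begin{lemma}\label{split}
The matrix $W$ is Haar distributed on $\U(m)$ and independent of $A$. Almost surely, $h(U)=h(A)h(W)$.
\end{lemma}

\begin{proof}
For $y\in\C^m$ put $x=(I-A)^{-1}By$. Then $U$ maps $(x,y)$ to $(x,Wy)$. Since $U$ preserves norms, $\|Wy\|=\|y\|$, so $W$ is unitary.

Let $V$ be Haar distributed on $\U(m)$ and independent of $U$. Replacing $U$ by $\operatorname{diag}(I_n,V)U$ preserves its law and turns $(A,W)$ into $(A,VW)$. Conditionally on $U$, the matrix $VW$ is Haar distributed. This proves the first assertion. It also shows that $I-W$ is almost surely invertible.

For $0\leq t\leq1$ consider the contraction $U_t=\operatorname{diag}(I_n,tI_m)U$. The formula for a block determinant gives, almost surely and for all $t$,
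\[
\det(I-U_t)=\det(I-A)\det(I-tW)\neq0 .
\]
The function $L$ of \eqref{weight} is continuous on contractions that do not have $1$ as an eigenvalue, and $e^{L(X)}=\det(I-X)$. So $L(U_t)-L(A)-L(tW)$ is a continuous function of $t$ with values in $2\pi i\mathbb Z$. It vanishes at $t=0$, because the eigenvalues of $U_0$ are those of $A$ and $m$ zeros. It therefore vanishes at $t=1$, which gives $h(U)=h(A)h(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $f\geq0$ be a bounded symmetric Borel function on $\C^n$. By Lemma~\ref{split},
\[
\int f(A)\,d\mu^{(\delta)}_{\U(N)}=\frac{\E[f(A)h(U)]}{\E[h(U)]}=\frac{\E[f(A)h(A)]\,\E[h(W)]}{\E[h(A)]\,\E[h(W)]}=\frac{\E[f(A)h(A)]}{\E[h(A)]}.
\]
The cancellation is legitimate because $0<\E[h(U)]<\infty$. Thus the eigenvalue law under $\mu^{(\delta)}_{\U(N)}$ is the law $\nu$ of Lemma~\ref{haar}, reweighted by $\prod_j|(1-z_j)^\delta|^2$. This is \eqref{law}, and Subsection~\ref{ope} gives the kernel.
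\end{proof}

\section{Proof of Theorem~\ref{thm2}}

Put $g(z)=(1-z)^\delta$. Since $\mu^{(m,\delta)}=\frac\pi m|g|^2\mu^{[m]}$, the functions
\[
\varphi_k=\sqrt{\pi/m}\;g\,P_k^{(m,\delta)},\qquad k\geq0,
\]
are orthonormal in $\mathcal H$. With respect to $\mu^{[m]}$, the process $\mathscr X_n^{(m,\delta)}$ has the kernel
\[
\widetilde K_n(z,w)=\sum_{k<n}\varphi_k(z)\overline{\varphi_k(w)}.
\]

\begin{lemma}\label{basis}
The $\varphi_k$ form an orthonormal basis of $\mathcal H$.
\end{lemma}

\begin{proof}
Their closed span $\mathcal M$ is the closure of $g\,\C[z]$. It suffices to show that $\mathcal M$ contains every polynomial $p$. For $0<\varepsilon\leq1$ let $g_\varepsilon(z)=(1+\varepsilon-z)^\delta$. The Taylor series of $p/g_\varepsilon$ converges uniformly on $\overline\D$, and $g\in\mathcal H$. Hence $pg/g_\varepsilon\in\mathcal M$.

Put $a=\Re\delta$ and $\gamma=e^{\pi|\Im\delta|/2}$. Then $\gamma^{-1}|w|^a\leq|w^\delta|\leq\gamma|w|^a$ whenever $\Re w>0$. On $\D$ we have $|1-z|\leq|1+\varepsilon-z|\leq3$. Consequently $|g/g_\varepsilon|\leq\gamma^2$ if $a\geq0$, and $|g/g_\varepsilon|\leq3^{|a|}\gamma|g|$ if $a<0$. By dominated convergence, $pg/g_\varepsilon\to p$ in $\mathcal H$ as $\varepsilon\to0$.
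\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{basis} and \eqref{parseval}, $\widetilde K_n\to K^{[m]}$ pointwise and $\widetilde K_n(z,z)\leq K^{[m]}(z,z)$. These kernels are positive semidefinite, so Hadamard's inequality gives
\[
0\leq\det[K(z_i,z_j)]_{i,j\leq k}\leq\prod_{i=1}^kK^{[m]}(z_i,z_i)\qquad\text{for }K=\widetilde K_n\text{ and }K=K^{[m]}.
\]
The $k$-th term of \eqref{laplace} is then at most $M^k/k!$ in absolute value, where
\[
M=\int_\D u(z)K^{[m]}(z,z)\,d\mu^{[m]}(z)
\]
is finite because $u$ has compact support. Dominated convergence, first in each integral and then in the sum, shows that the Laplace functionals of $\mathscr X_n^{(m,\delta)}$ converge to those of $\mathscr X^{[m]}$.
\end{proof}

\end{document}
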